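# Demand Queries Are Universal for Convex Valuation Classes

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask what an auctioneer gives up by eliciting preferences through prices rather than through arbitrary messages. For every convex class of valuations, including the submodular, XOS and subadditive classes, we show that she gives up almost nothing. Any randomized protocol can be replaced by an auction that asks only demand queries, chooses them deterministically, and ends with a lottery over allocations. The welfare guarantee drops by $\varepsilon$. The auction's communication exceeds the *information revealed* by the original protocol by a factor polynomial in $1/\varepsilon$ and the numbers of agents and goods. Demand queries, deterministic communication, randomized communication and information revelation are thus equivalent measures, and we characterize them by an analog of the VC dimension. As an application, we give a general condition under which no subexponential protocol improves on linear prices. The condition holds for an arbitrarily slight relaxation of submodularity.

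## 1 Introduction

An iterative combinatorial auction quotes prices and asks the agents what they would buy. This is a narrow way to communicate. Agents could instead report statistics of their valuations, exchange hashes, or add noise to protect their privacy. A designer would like to know whether such devices could find good allocations with far less communication, or far less revelation, than any auction based on prices.

Lahaie and Parkes [14] gave a general method for designing price-based auctions. They convert exact learning algorithms into elicitation algorithms that use value queries and demand queries with nonlinear prices. The cost is polynomial in the size of the agents' valuations, which is exponential in the worst case for most standard classes. Their result leaves open what the true cost of elicitation is, and whether demand queries attain it. Nisan and Segal [17] showed that prices are an optimal way to *verify* an allocation. But they also constructed a class for which demand queries are exponentially worse than general messages at *finding* one [16].

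We show that no such gap occurs, up to an arbitrarily small loss of welfare, when the class of valuations is convex. General, subadditive, XOS, submodular, supermodular and coverage valuations all form convex classes. Suppose there are $n$ agents and $m$ goods, and some randomized protocol obtains a fraction $\alpha$ of the optimal welfare while revealing $R$ bits of information. We construct an auction that matches this guarantee to within $\varepsilon$ using $\mathrm{poly}(n,m,1/\varepsilon)\cdot(R+1)$ demand queries. We also obtain a fully deterministic protocol with this much communication. Every exponential lower bound for deterministic protocols over a convex class therefore extends, at a cost of $\varepsilon$ in the ratio, to randomized protocols and to information revelation.

The proof does not simulate the protocol's messages. We define a combinatorial parameter of the class, its *elicitation dimension*. A learning algorithm turns small dimension into a short auction. Conversely, convexity turns large dimension into a prior under which every protocol reveals a great deal.

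We then ask when linear prices are already enough. For every class that satisfies a stability condition, and every fixed number of agents, we show that the best ratio attainable with subexponential communication is exactly the integrality gap of the configuration linear program. This covers the valuations satisfying $v(A)+v(B)\ge v(A\cup B)+(1-\gamma)v(A\cap B)$, for every $\gamma>0$. We do not settle the submodular case $\gamma=0$ for linear prices, although our main theorem does apply to it.

Our results concern queries and communication. The auctioneer's computation is unrestricted, and the prices she quotes may be hard to evaluate.

**Related work**. Blum et al. [5] compare learning with elicitation, and Blumrosen and Nisan [6] study the power of demand queries. Communication lower bounds that match linear prices have been proved one class at a time: for general valuations by Nisan [15], for XOS and subadditive valuations by Dobzinski et al. [8] (with algorithms by Feige [10]), and for two subadditive agents by Ezra et al. [9].

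Ezra et al. are closest to our lower bound. They obtain a deterministic bound from the equality problem, and then perturb their particular construction to defeat randomized protocols. We show that this second step is possible for every convex class. Our argument adapts the direct-sum and cut-and-paste method of Bar-Yossef et al. [4] for the $\ell_\infty$ distance problem.

Our auction measures progress by counting shattered sets, an idea we take from the work of Alon et al. [2] on partial concept classes. That short certificates can yield short deterministic protocols goes back to Aho et al. [1]. The final lottery comes from the minimax argument that Feige et al. [11] use for oblivious rounding. Daniely et al. [7] use generalized VC dimensions for a different purpose, namely to study the ranges of truthful mechanisms. Our passage from integrality gaps to hardness is inspired by Raghavendra [18].

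## 2 The Models

### 2.1 Communication Protocols

A set $M$ of $m$ goods is to be allocated among agents $N=\{1,\dots,n\}$, where $n\ge2$. An allocation $k=(k_1,\dots,k_n)$ consists of disjoint bundles. The set $\Gamma$ of allocations has size $(n+1)^m$. Agent $i$ has a valuation $v_i:2^M\to[0,1]$ with $v_i(\emptyset)=0$, drawn from a known class $\mathcal V_i$. We call $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_n$ *convex* if each $\mathcal V_i$ is closed under convex combinations. The optimal welfare of a profile $v\in\mathcal V$ is
$$W(v)=\max_{k\in\Gamma}\sum_{i\in N} v_i(k_i).$$
Note that $W$ is a convex function.

In a *protocol*, the agents and the auctioneer exchange messages, using public and private coins. The transcript $\tau$ consists of the messages and the public coins, including those of the auctioneer. It ranges over a finite set and determines the allocation. The only structural fact we need is the standard product form
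$$\Pr[\tau\mid v]=\prod_{i\in N}\psi_i(\tau,v_i),\qquad \psi_i\ge0. \tag{1}$$

**Definition 1** *A protocol has **ratio** $\alpha$ if its expected welfare is at least $\alpha W(v)$ for every $v\in\mathcal V$. Its **revelation** is the supremum of the mutual information $I(v;\tau)$ over all finitely supported priors on $\mathcal V$.*

Priors may be correlated, and information is measured in nats. Revelation is at most the worst-case number of bits communicated, and may be much smaller.

### 2.2 Preference Elicitation

We use the demand queries of [14], and only in the case where the proposed bundle is empty. The auctioneer presents agent $i$ with non-negative bundle prices $p_i$, where $p_i(\emptyset)=0$. The agent replies 'YES' if $v_i(S)\le p_i(S)$ for all $S$. Otherwise it returns any bundle $S$ with $v_i(S)>p_i(S)$.

A *demand auction* chooses each query deterministically from the earlier replies, and finally outputs a lottery over allocations. A reply takes $O(m)$ bits. Since the prices are a known function of earlier replies, the auctioneer can communicate them by relaying those replies. An auction with $Q$ queries is thus a protocol with $O(nmQ)$ bits of communication, apart from announcing the outcome.

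## 3 Parallels between Shattering and Pricing

Fix welfare levels $a<c$, and call a profile *low* if $W(v)\le a$. A *proposal* $x=(k,h)$ is an allocation together with a target $h_i\in\mathbb R$ for each agent. Its *worth* is $\sum_i h_i$. A profile $v$ *satisfies agent $i$ at $x$* if $v_i(k_i)>h_i$.

A low profile cannot satisfy every agent at a proposal of worth at least $c$. To rule the proposal out, the auctioneer must know which agent falls short. Our parameter measures how freely the identity of this agent can vary.

**Definition 2** *A set $H$ of profiles **shatters** proposals $x_1,\dots,x_d$ (repetitions allowed) if for every $\sigma\in N^d$ there is a $v^\sigma\in H$ that satisfies agent $\sigma_r$ at $x_r$ for all $r$. The **elicitation dimension** $\dim(c,a)$ is the supremum of the lengths of lists of proposals, each of worth at least $c$, that are shattered by the low profiles of $\mathcal V$. It is zero if there are no low profiles.*

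Prices certify an upper bound on welfare through conditions that each agent can check alone. The profiles that pass these checks form a product set. The dimension limits all certificates of this kind.

**Lemma 1** *Suppose the low profiles are covered by $P$ product sets, none of which contains a profile with $W(v)\ge c$. Then $\dim(c,a)\le n\ln P$.*

**Proof:** Take a shattered list of length $d$. Let $\Sigma$ be the set of $\sigma$ for which $v^\sigma$ lies in a given product set. Suppose that for some $r$, each agent $i$ had a $\sigma^i\in\Sigma$ with $\sigma^i_r=i$. Then $(v_1^{\sigma^1},\dots,v_n^{\sigma^n})$ would lie in the product set and satisfy every agent at $x_r$, so its welfare would exceed $c$. Hence $|\Sigma|\le(n-1)^d$, and $P\ge(n/(n-1))^d\ge e^{d/n}$. $\square$

We now derive prices from the dimension. Fix $\varepsilon\in(0,1]$ and let $\delta=\varepsilon/n$. Let $X$ be the set of proposals of worth at least $c$ whose targets are multiples of $\delta$ in $[-\delta,1)$. Then
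$$\ln(|X|+1)\le\Lambda:=1+m\ln(n+1)+n\ln(n/\varepsilon+2).$$
For a set $H$ of low profiles, let $\mathrm{sh}(H)$ be the number of multisets over $X$ that $H$ shatters. The empty multiset is shattered whenever $H$ is nonempty, so in that case
$$1\le \mathrm{sh}(H)\le e^{\Lambda\dim(c,a)}. \tag{2}$$
Let $H_{x,i}$ be the set of profiles in $H$ that satisfy agent $i$ at $x$.

**Lemma 2** *For every nonempty set $H$ of low profiles and every $x\in X$, there is an agent $\beta(x)$ with $\mathrm{sh}(H_{x,\beta(x)})\le(1-1/n^2)\,\mathrm{sh}(H)$.*

**Proof:** The multisets shattered by $H$ are closed under removing elements. Group them into chains $Y,\,Y+x,\,Y+2x,\dots$, where $Y$ does not contain $x$. No shattered multiset contains $n$ copies of $x$, since assigning these copies to distinct agents would give a low profile with welfare above $c$. Each chain therefore has at most $n$ members, and there are at least $\mathrm{sh}(H)/n$ chains.

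If the last member $Y'$ of a chain were shattered by all of $H_{x,1},\dots,H_{x,n}$, then $H$ would shatter $Y'+x$. So at least one of these sets fails to shatter $Y'$. Since everything shattered by $H_{x,i}$ is shattered by $H$,
$$\sum_{i\in N}\mathrm{sh}(H_{x,i})\le n\,\mathrm{sh}(H)-\mathrm{sh}(H)/n .$$
Choose $\beta(x)$ to minimize the summand. $\square$

We regard $\beta(x)$ as a prediction of the agent who falls short at $x$. All these predictions can be tested at once. Set $p_i(\emptyset)=0$, and for $S\neq\emptyset$ set
$$p_i(S)=\min\big(\{1\}\cup\{h_i : (k,h)\in X,\ \beta(k,h)=i,\ k_i=S\}\big). \tag{3}$$
If $\beta(x)=i$ then $h_i\ge0$, because otherwise $H_{x,i}=H$. The prices are therefore non-negative.

**Lemma 3** *Present the prices (3) to agents with profile $v$. If all reply 'YES', then $W(v)<c+\varepsilon$. If agent $i$ returns $S$, then $H'=\{u\in H:u_i(S)>p_i(S)\}$ has $\mathrm{sh}(H')\le(1-1/n^2)\,\mathrm{sh}(H)$.*

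**Proof:** Suppose all reply 'YES'. For each $x=(k,h)\in X$, the agent $i=\beta(x)$ has $v_i(k_i)\le p_i(k_i)\le h_i$, and so is not satisfied at $x$. If $W(v)\ge c+\varepsilon$, take an optimal $k$ and let each $h_i$ be the largest multiple of $\delta$ strictly below $v_i(k_i)$. This proposal is in $X$ and every agent is satisfied at it, a contradiction.

Suppose instead that $i$ returns $S$. Then $S\ne\emptyset$ and $p_i(S)<1$, so the minimum in (3) is attained at some $x\in X$ with $\beta(x)=i$. Thus $H'=H_{x,\beta(x)}$, and Lemma 2 applies. $\square$

## 4 From Dimension to Preference Elicitation

The auction in Figure 1 tries to explain the agents' replies by a low profile. When no such explanation remains, the optimal welfare must exceed $a$. The auctioneer may not yet have seen a good allocation, but convexity lets her construct a good lottery.

> Given: a convex class $\mathcal V$, levels $a<c$, and $\varepsilon\in(0,1]$. Set $C=\mathcal V$ and repeat:
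>
> 1. Let $H$ be the set of low profiles in $C$. If $H$ is empty, output a lottery whose expected welfare is at least $a$ for every profile in $C$, and halt.
> 2. Present the prices (3) for $H$ to the agents.
> 3. If all reply 'YES', report that $W(v)<c+\varepsilon$, and halt.
> 4. Otherwise let $i$ be the first agent to return a bundle $S$. Replace $C$ by $\{u\in C:u_i(S)>p_i(S)\}$.

Figure 1: Eliciting a lottery with demand queries.

**Theorem 1** *If $\mathcal V$ is convex, the auction in Figure 1 halts after at most $n^2\Lambda\dim(c,a)+1$ rounds of $n$ demand queries. It either reports correctly that $W(v)<c+\varepsilon$, or outputs a lottery with expected welfare at least $a$.*

**Proof:** The bound on rounds and the correctness of step 3 follow from (2) and Lemma 3. The set $C$ is always convex and contains the true profile. It remains to show that the lottery in step 1 exists.

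When $H$ is empty, the image of $C$ under the linear map $u\mapsto(\sum_i u_i(k_i))_{k\in\Gamma}$ is a convex set disjoint from $(-\infty,a]^\Gamma$. By the separating hyperplane theorem, there is a nonzero $\lambda\in\mathbb R^\Gamma$ such that
$$\sum_k\lambda_k y_k\le\sum_k\lambda_k\sum_i u_i(k_i)\qquad\text{for all } y\in(-\infty,a]^\Gamma,\ u\in C.$$
The left side is bounded above only if $\lambda\ge0$. Scale $\lambda$ to sum to one and take $y=(a,\dots,a)$. Then $\lambda$ is the required lottery. $\square$

## 5 Communication Complexity

We now show that no protocol does much better than this auction. Lemma 1 is not enough for this purpose, because a randomized protocol need not produce a certificate.

An example in the style of Nisan and Segal [17] shows the difficulty. Take two agents and $m$ even. Consider the $\{0,1\}$-valued valuations that vanish on bundles of size less than $m/2$ and satisfy $v(S)+v(M\setminus S)=1$. The optimal welfare is 1 if the two valuations are equal, and 2 otherwise. One proposal for each split of $M$ into halves gives $\dim(3/2,1)\ge\frac12\binom{m}{m/2}$. Yet hashing and binary search find an optimal allocation with high probability, using polynomial communication.

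This class is not convex. In a convex class we can perturb each agent's valuation in a way that defeats hashing but hardly changes the welfare. The perturbation must act on exponentially many proposals at once, and we know nothing about the valuations on bundles outside these proposals. The next lemma gives the needed control, with a bound that does not depend on $d$. Its proof is the entropy argument of Gavinsky et al. [13]. We write $\mathrm{TV}$ for total variation distance.

**Lemma 4** *For $r=1,\dots,d$, let $y_r^0,y_r^1$ be distributions on $N$ with $\mathrm{TV}(y_r^0,y_r^1)\le\eta$, where $0<\eta<1$. Let $\phi:N^d\to[0,1]$. For $\xi\in\{0,1\}^d$, let $g(\xi)$ be the mean of $\phi(\sigma)$ when the $\sigma_r\sim y_r^{\xi_r}$ are independent. Then for uniform $\xi$ and $t>0$,*
$$\Pr[g(\xi)\ge \mathbb E g+t]\le e^{-2t^2/\eta}.$$

**Proof:** We can write $y_r^b=(1-\eta)y_r+\eta\,\tilde y_r^b$ for some distributions $y_r,\tilde y_r^0,\tilde y_r^1$. Hence $g(\xi)=\mathbb E_J\,g_J(\xi_J)$, where $J$ contains each index independently with probability $\eta$, and each $g_J$ takes values in $[0,1]$.

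Suppose the event has probability $\pi>0$, and let $\nu$ be the law of $\xi$ given the event. Its divergence from the uniform distribution is
$$\ln(1/\pi)=\sum_r\big(\ln2-\mathrm H_\nu(\xi_r\mid\xi_{<r})\big),$$
where $\mathrm H$ denotes entropy. Since conditioning reduces entropy, the divergence of the marginal $\nu_J$ from uniform is at most the sum of the terms with $r\in J$. Its mean over $J$ is thus at most $\eta\ln(1/\pi)$. By the inequalities of Pinsker and Jensen,
$$t\le \mathbb E_\nu g-\mathbb Eg\le\mathbb E_J\,\mathrm{TV}(\nu_J,\text{uniform})\le\sqrt{\eta\ln(1/\pi)/2}.\qquad\square$$

**Theorem 2** *Let $\mathcal V$ be convex, $0\le a<c$ and $\varepsilon\in(0,1]$. Suppose a protocol with revelation $R$ has expected welfare at least $a+\varepsilon$ whenever $W(v)\ge c$. Then*
$$\dim(c,a)=O\!\left(n^{10}(m+\ln n)^2\,\varepsilon^{-5}\,\big(R+n\ln(5n/\varepsilon)\big)\right).$$

**Proof:** We turn the protocol into a test, construct a prior, and show that the test reveals some information about each shattered proposal.

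*The test.* Run the protocol $T=\lceil2n^2/\varepsilon\rceil$ times independently. After each run, every agent announces its value for its bundle, rounded down to a multiple of $\varepsilon/(4n)$. Accept if the announced total exceeds $a+\varepsilon/4$ in some run.

If $W(v)\le a+\varepsilon/4$, the test always rejects. If $W(v)\ge c$, each run has welfare above $a+\varepsilon/2$ with probability at least $\varepsilon/(2n)$, because welfare never exceeds $n$. The test then rejects with probability at most $e^{-n}\le2^{-n}$.

The test has the product form (1). Its runs are independent given $v$, so its revelation is at most
$$R'=T\big(R+n\ln(5n/\varepsilon)\big).$$
From now on $\tau$ is the transcript of the test, and $A$ is the set of rejecting transcripts.

*The prior.* Let low profiles $v^\sigma$ shatter proposals $x_1,\dots,x_d$ of worth at least $c$, where $d\ge1$. For a list $\theta=(\theta_1,\dots,\theta_d)$ of distributions on $N$, let $v^\theta$ be the mean of $v^\sigma$ when the $\sigma_r\sim\theta_r$ are independent. By convexity, $v^\theta$ is a low profile in $\mathcal V$. Let $e_i$ be the point mass on $i$. If $\theta_r=e_i$, then $v^\theta$ satisfies agent $i$ at $x_r$.

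Put $K=\lceil8n^2(m+\ln4n)/\varepsilon^2\rceil$ and $L=(n-1)K$. Divide each segment from $e_i$ to $e_{i+1}$ into $K$ equal steps. This gives a path of distributions $z_0=e_1,\dots,z_L=e_n$ in which adjacent points are at distance $1/K$.

An *edge* consists of an ordered pair $(z,z')$ of adjacent points, in either orientation, together with an agent $j$. There are $2nL$ edges. The two *ends* of an edge are assignments of points to the agents. In both ends, agents $i<j$ hold $z'$ and agents $i>j$ hold $z$. Agent $j$ holds $z$ in one end and $z'$ in the other.

Independently for each coordinate $r$, draw a uniform edge $D_r$ and a fair bit $B_r$ that selects one of its ends. Agent $i$ thereby holds a list $\theta^i$ of $d$ points, and we give it the valuation $v_i^{\theta^i}\in\mathcal V_i$. The bits are independent given $D$, and $\tau$ depends on $(B,D)$ only through the profile. Hence
$$\sum_r I(B_r;\tau\mid D)\le I(B;\tau\mid D)\le I(B,D;\tau)\le R'.$$
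Fix a coordinate $r$ with $I(B_r;\tau\mid D)\le R'/d$.

*One coordinate.* Condition on the other edges $D_{-r}$. For any assignment $y=(y_1,\dots,y_n)$ of points to agents, let $P_y$ be the law of $\tau$ when coordinate $r$ is set to $y$ and the other bits are random. Each of those bits affects only one agent. Averaging (1) over them therefore preserves the product form:
$$P_y(\tau)=\prod_i\bar\psi_i(\tau,y_i). \tag{4}$$
Let $Z$ be the sum of $\mathrm{TV}(P_y,P_{y'})$ over all edges, where $y,y'$ are the ends of the edge. By Pinsker's inequality, a fair bit that selects between two distributions at distance $s$ has mutual information at least $s^2/2$ with the sample. Averaging over $D$ and using Jensen's inequality gives
$$\mathbb E Z\le2nL\sqrt{2R'/d}. \tag{5}$$

Write $P_j$ for the law $P_{(e_j,\dots,e_j)}$. The edges oriented from $z_\ell$ to $z_{\ell+1}$ form a walk that starts at $(e_1,\dots,e_1)$ and visits every $(e_j,\dots,e_j)$. For each $\tau$, the difference $P_1(\tau)-\min_jP_j(\tau)$ is at most the sum of the decreases in $P_y(\tau)$ along this walk. Summing over $A$,
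$$\sum_{\tau\in A}\min_jP_j(\tau)\ge P_1(A)-Z. \tag{6}$$

For $s=0,\dots,n-1$, let $Q_s$ be the law $P_{(e_{1+s},\dots,e_{n+s})}$, with indices taken modulo $n$. By (4), we have $\prod_sQ_s(\tau)=\prod_jP_j(\tau)$. Under $Q_0$ every agent $i$ holds $e_i$ and is satisfied at $x_r$. The optimal welfare then exceeds $c$, so $Q_0(A)\le2^{-n}$. Hölder's inequality now gives
$$\sum_{\tau\in A}\min_jP_j(\tau)\le\sum_{\tau\in A}\prod_sQ_s(\tau)^{1/n}\le\prod_sQ_s(A)^{1/n}\le\frac12. \tag{7}$$

*The welfare stays low.* We claim that $\mathbb E\,P_1(A)\ge3/4$, where the mean is over $D_{-r}$. Set coordinate $r$ to $(e_1,\dots,e_1)$. In every other coordinate, condition only on the unordered pair $\{z,z'\}$. Let $\bar\theta$ list the midpoints of these pairs, with $\bar\theta_r=e_1$.

The orientations are uniform. So for any one agent $i$, the points of $\theta^i$ are independent and uniform on their pairs, and the mean of $v_i^{\theta^i}(S)$ is $v_i^{\bar\theta}(S)$. Lemma 4 with $\eta=1/K$ and $\phi(\sigma)=v_i^\sigma(S)$ gives
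$$\Pr\Big[v_i^{\theta^i}(S)\ge v_i^{\bar\theta}(S)+\frac{\varepsilon}{4n}\Big]\le e^{-\varepsilon^2K/(8n^2)}\le\frac1{4n2^m}.$$
With probability at least $3/4$, this happens for no agent and no bundle. The optimal welfare is then at most $W(v^{\bar\theta})+\varepsilon/4\le a+\varepsilon/4$, and the test rejects. This proves the claim.

Combining the claim with (6) and (7) gives $\mathbb EZ\ge1/4$. By (5), we have $d\le128\,n^2L^2R'$, which is the stated bound. $\square$

We can now prove our main result.

**Theorem 3** *There is a fixed polynomial $p$ with the following property. Let $\mathcal V$ be convex and $\varepsilon\in(0,1]$. Suppose some randomized protocol has ratio $\alpha\in(0,1]$ and revelation $R$. Then:*

1. *There is a demand auction whose lottery has expected welfare at least $\alpha W(v)-\varepsilon$ for every $v\in\mathcal V$. It uses at most $p(n,m,1/\varepsilon)(R+1)$ queries and bits.*
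2. *There is a deterministic protocol, with the same bound on communication, whose allocation has welfare at least $\alpha W(v)-\varepsilon$ for every $v\in\mathcal V$.*

**Proof:** Let $\gamma=\varepsilon/4$. Consider each multiple $c$ of $\gamma$ with $\gamma/\alpha\le c\le n$, and put $a=\alpha c-\gamma$. Theorem 2, applied with accuracy $\gamma$, bounds $\dim(c,a)$ by $\mathrm{poly}(n,m,1/\varepsilon)(R+1)$. Run the auction of Figure 1 with accuracy $\gamma$ for each such $c$. Output the lottery from the largest $c$ that produces one, or the empty allocation if none does. Theorem 1 bounds the cost.

Let $c^*$ be the largest multiple of $\gamma$ that is at most $W(v)-\gamma$, so that $c^*>W(v)-2\gamma$. If $\alpha c^*\ge\gamma$, the run for $c^*$ produces a lottery. The output then has expected welfare at least $\alpha c^*-\gamma\ge\alpha W(v)-3\gamma$. If $\alpha c^*<\gamma$, then $\alpha W(v)-3\gamma<0$ and the same bound holds trivially. This proves the first part.

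For the second part, let $b=\lceil\log_2|\Gamma|\rceil$. Split the support of the lottery into two halves. Each agent announces its expected value conditional on each half, rounded down to a multiple of $\gamma/(nb)$. Condition the lottery on the half with the larger announced total. This lowers the expected welfare by at most $\gamma/b$. After at most $b$ such steps one allocation remains, and its welfare is at least $\alpha W(v)-4\gamma$. $\square$

The standard classes are cones of monotone valuations with no bound on their values. For these, the auctioneer first asks for each $v_i(M)$ and divides all values by the largest reply. Then $W(v)\ge1$, so the guarantee in Theorem 3 becomes a ratio of $\alpha-\varepsilon$.

A demand auction is itself a protocol, and revelation is at most communication. Theorem 3 therefore makes the four measures in the abstract equivalent, up to the loss $\varepsilon$ and a polynomial factor. The dependence on $R$ is linear, so the equivalence also preserves the exponents of exponential bounds.

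## 6 Applications

Theorem 2 reduces a randomized lower bound to the existence of the profiles $v^\sigma$. This gives a freedom that a reduction from set disjointness does not: every agent's valuation may depend on all of $\sigma$. We use this freedom to show when linear prices are optimal.

### 6.1 Linear Prices

A *family* $\mathcal F$ assigns to each finite set $M$ a convex cone $\mathcal F(M)$ of monotone valuations with $v(\emptyset)=0$. We require it to be closed under renaming goods and adding worthless goods.

A *fractional allocation* gives each agent a distribution $\mu_i$ over bundles, such that $\sum_i\Pr_{S\sim\mu_i}[j\in S]\le1$ for each good $j$. The *configuration linear program* maximizes $\sum_i\mathbb E_{S\sim\mu_i}v_i(S)$ over fractional allocations. Let $\rho_n(\mathcal F)$ be its integrality gap for $n$ agents. This is the infimum, over all $M$ and all nonzero profiles, of $W(v)$ divided by the value of the program.

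It is known that a ratio of $\rho_n(\mathcal F)-\varepsilon$ can be attained with polynomially many value queries and linear-price demand queries, in which the agent names a utility-maximizing bundle. These queries solve the program to the required accuracy [6, 17]. The solution $\mu$ can then be rounded without further queries [11]. To see the latter, apply the separation argument of Theorem 1 to the convex set of profiles under which $\mu$ has value 1.

We show that this is optimal whenever membership in the family can be checked, approximately, a few bundles at a time.

**Definition 3** *A family $\mathcal F$ is **stable** if for every $\varepsilon>0$ there are an integer $q$ and an $\eta>0$ such that the following holds for all $M$. Let $v:2^M\to[0,1]$ be monotone with $v(\emptyset)=0$. If on every $q$ bundles $v$ agrees to within $\eta$ with some member of $\mathcal F(M)$, then some member of $\mathcal F(M)$ is within $\varepsilon$ of $v$ on all bundles.*

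**Lemma 5** *Let $\mathcal F$ be stable. Let $u_1,\dots,u_n\in\mathcal F(G)$ be bounded by $1/2$, with optimal welfare $a_0$ and a fractional allocation $\mu$ of value $c_0$. Let $\zeta\in(0,1)$ satisfy $a_0+\zeta<c_0-\zeta$. Then for the valuations in $\mathcal F(M)$ bounded by 1,*
$$\dim(c_0-\zeta,\,a_0+\zeta)\ge2^{\Omega(m)}\qquad\text{as } m\to\infty.$$

**Proof:** Let $m_0=|G|$. By monotonicity we may assume that $\mu$ assigns every good fully, since this can only raise its value. Then $\pi_j(i)=\Pr_{S\sim\mu_i}[j\in S]$ defines a distribution $\pi_j$ on $N$ for each $j\in G$. Put $h_i=\mathbb E_{S\sim\mu_i}u_i(S)$, so that $\sum_ih_i\ge c_0$.

Take $q$ and $\eta$ from Definition 3 for accuracy $\zeta/(4n)$. We may assume $q\ge n$ and $\eta\le\zeta/(4n)$. Let $J=\lceil(6m_0/\eta)^2\rceil$ and $t=q^{J+1}$. None of these numbers depends on $m$.

*The proposals.* Choose disjoint blocks $M_j\subseteq M$ of size $\lfloor m/m_0\rfloor$, one for each $j\in G$. Any remaining goods will be ignored. Give each good of $M_j$ a list of $d$ labels, drawn independently from $\pi_j$. For $T\subseteq\{1,\dots,d\}$, a *$T$-cell* consists of the goods in one block that share a pattern of labels on $T$.

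We require that for every block and every $|T|\le t$, each pattern occurs with at least half its expected frequency. There are at most $m_0(d+1)^tn^t$ such conditions. Each pattern of positive probability has probability bounded below by a constant, so by the Chernoff bound each condition fails with probability $e^{-\Omega(m)}$. We can therefore fix labels that meet all the conditions with $d=2^{\Omega(m)}$.

Proposal $x_r$ gives each good to the agent named by its $r$-th label, and has targets $h_i-\zeta/n$. Its worth is at least $c_0-\zeta$. Fix $\sigma\in N^d$. We must construct a profile of welfare at most $a_0+\zeta$ that satisfies $\sigma_r$ at $x_r$ for every $r$.

*Profiles for a few proposals.* Define a distribution $\nu_i$ on labelings of $G$ as follows. Draw $S\sim\mu_i$ and label the goods in $S$ with $i$. Label each $j\notin S$ by a draw from $\pi_j$ conditioned to differ from $i$. Under every $\nu_i$, the label of $j$ has law $\pi_j$.

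For $|T|\le t$, draw a labeling from $\nu_{\sigma_r}$ for each $r\in T$, independently. These labelings give each $j$ a pattern of positive probability, and so select a nonempty $T$-cell of $M_j$. Choose $\varphi(j)$ uniformly from this cell, independently for each $j$. Define
$$F_i^T(S)=\mathbb E\,u_i(\{j:\varphi(j)\in S\}).$$
The profile $F^T$ is a mixture of copies of $u$. Hence $F^T_i\in\mathcal F(M)$ and $W(F^T)\le a_0$.

Let $f_S^T$ map each good to the fraction of its $T$-cell that lies in $S$. With the uniform measure on $\bigcup_jM_j$, this is the orthogonal projection of the indicator $\mathbf 1_S$ onto the functions that are constant on $T$-cells. For $T\subseteq U$ with $|U|\le t$, we claim that
$$|F_i^U(S)-F_i^T(S)|\le2m_0\|f_S^U-f_S^T\|_1\le2m_0\sqrt{\|f_S^U\|_2^2-\|f_S^T\|_2^2}. \tag{8}$$
For the first inequality, use the same labelings for $r\in T$ in both experiments. Given the labelings, the events $\varphi(j)\in S$ are independent in each experiment. Their probabilities are the values of $f_S^U$ and $f_S^T$, respectively, on the selected $U$-cells. The two conditional means of $u_i$ thus differ by at most the sum over $j$ of the absolute differences of these values. Each $U$-cell is selected with probability at most twice its share of its block, which gives the bound. The second inequality follows from Cauchy–Schwarz and orthogonality.

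*One profile for all proposals.* We let each bundle choose the proposals that describe it best. As in proofs of regularity lemmas, we use many scales so that this choice matters little. For $s=1,\dots,J+1$, let $E_s(S)$ be the maximum of $\|f_S^T\|_2^2$ over $|T|\le q^s$, and let $T_s(S)$ attain it. The numbers $E_s(S)$ lie in $[0,1]$ and are nondecreasing in $s$. Define
$$w_i(S)=\frac1J\sum_{s=1}^JF_i^{T_s(S)}(S).$$

Consider any $q$ bundles, and let $U_s$ be the union of their sets $T_s$. Then $|U_s|\le q^{s+1}\le t$ for $s\le J$. The profile $\bar F=\frac1J\sum_{s=1}^JF^{U_s}$ has its components in $\mathcal F(M)$, and $W(\bar F)\le a_0$. By (8), each of the $q$ bundles $S$ satisfies
$$|w_i(S)-\bar F_i(S)|\le\frac{2m_0}J\sum_{s=1}^J\sqrt{E_{s+1}(S)-E_s(S)}\le\frac{2m_0}{\sqrt J}\le\frac\eta3. \tag{9}$$
Applying (9) to the $n$ bundles of an allocation gives $W(w)\le a_0+n\eta/3$.

Let $\hat w_i(S)=\max_{S'\subseteq S}w_i(S')$. Applying (9) to pairs $S'\subseteq S$ gives $w_i\le\hat w_i\le w_i+2\eta/3$. So $\hat w_i$ meets the hypothesis of Definition 3. Let $v_i^\sigma\in\mathcal F(M)$ be within $\zeta/(4n)$ of $\hat w_i$. Then $v_i^\sigma\le1$, and
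$$W(v^\sigma)\le a_0+n\eta+\zeta/4\le a_0+\zeta.$$

Finally, let $i=\sigma_r$ and let $S$ be the bundle of agent $i$ in $x_r$. Since $f_S^{\{r\}}=\mathbf 1_S$, every maximizer $T=T_s(S)$ also has $f_S^T=\mathbf 1_S$. For $s\le J$, inequality (8) then gives $F_i^T(S)=F_i^{T\cup\{r\}}(S)$. In the experiment for $T\cup\{r\}$, the set $\{j:\varphi(j)\in S\}$ has law $\mu_i$. Hence $w_i(S)=h_i$, and $v_i^\sigma(S)\ge h_i-\zeta/(4n)>h_i-\zeta/n$. $\square$

**Theorem 4** *Let $\mathcal F$ be a stable family, and fix $n\ge2$ and $\varepsilon>0$. Every randomized protocol with ratio $\rho_n(\mathcal F)+\varepsilon$ has revelation, and hence communication, at least $2^{\Omega(m)}$.*

**Proof:** Let $\alpha=\rho_n(\mathcal F)+\varepsilon$, which we may assume is at most 1. Choose an instance and a fractional allocation with $a_0<\alpha c_0$, scaled so that all values are at most $1/2$. Choose $\zeta\in(0,1)$ with $\alpha(c_0-\zeta)\ge a_0+2\zeta$. The protocol meets the hypothesis of Theorem 2 with $c=c_0-\zeta$, $a=a_0+\zeta$ and accuracy $\zeta$. By Lemma 5, its revelation $R$ satisfies $2^{\Omega(m)}\le O(m^2)(R+1)$. $\square$

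### 6.2 Nearly Submodular Valuations

For $\gamma\in(0,1]$, let $\mathcal S_\gamma$ be the family of monotone valuations with $v(\emptyset)=0$ and
$$v(A)+v(B)\ge v(A\cup B)+(1-\gamma)\,v(A\cap B)\qquad\text{for all }A,B.$$
The family $\mathcal S_1$ consists of the subadditive valuations. As $\gamma\to0$, these families decrease to the submodular valuations.

**Theorem 5** *For every $\gamma\in(0,1]$ and $n\ge2$, the supremum of the ratios attainable for $\mathcal S_\gamma$ by randomized protocols with subexponential communication is $\rho_n(\mathcal S_\gamma)$.*

**Proof:** By Theorem 4 and the known upper bound, it suffices to show that $\mathcal S_\gamma$ is stable. Take $q=4$. A valuation that meets the hypothesis of Definition 3 violates each inequality by at most $4\eta$. Add $b=4\eta/\gamma$ to the value of every nonempty bundle, which preserves monotonicity. If $A$ or $B$ is empty, the inequality is trivial. Otherwise its left side gains $2b$ and its right side gains at most $(2-\gamma)b$, so it now holds. Thus $\eta=\gamma\varepsilon/4$ suffices. $\square$

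Every integrality gap for submodular valuations is therefore a communication barrier for each $\mathcal S_\gamma$. For instance, the two-agent example of Feige and Vondrák [12] has gap $5/6$. So any ratio above $5/6$ requires exponential communication, however small $\gamma$ is.

Stability cannot be dropped from Theorem 4. Polynomials of degree two with non-negative coefficients form a family that can be learned exactly with $O(m^2)$ value queries. Its gap for three agents is at most $2/3$, as is seen when each agent wants a different pair out of three goods.

## 7 Incentives

When the ratio is close to one, the usual Vickrey-Clarke-Groves argument gives our auction approximate incentive guarantees. Assume that each $\mathcal V_i$ contains the zero valuation. The auctioneer outputs the empty allocation if the replies become inconsistent with $\mathcal V$.

She runs the auction of Theorem 3 and draws an allocation $k$. For each agent $j$, she runs it again, answering on behalf of $j$ with the zero valuation, and draws an allocation $k^{-j}$. Using value queries, she then charges $j$ the amount
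$$\sum_{i\ne j}v_i(k_i^{-j})-\sum_{i\ne j}v_i(k_i).$$
If the other agents are truthful, the utility of $j$ is the true welfare of $k$ minus a term that $j$ cannot influence. No deviation yields welfare above $W(v)$. Hence no deviation gains more than $(1-\alpha)W(v)+\varepsilon$ in expectation, and truthful bidding is an ex-post Nash equilibrium up to this error. We make no claim about exact truthfulness.

## 8 Conclusions and Future Work

We have shown that over a convex class, an auctioneer who quotes bundle prices can nearly match the welfare guarantee of any protocol, with only a polynomial factor in overhead. Randomized messages offer no substantial saving in communication or in worst-case revelation. The common cost is governed by a shattering dimension, much as the sample complexity of learning is. For stable families, linear prices already attain the best possible ratio.

The main open question is whether linear prices are optimal for submodular valuations. By Theorem 3, any protocol that beats them can be turned into a demand auction with nonlinear prices. By Theorem 2, ruling out such a protocol only requires a shattered list of proposals. It would also be useful to reduce the degree of our polynomial overhead, which we have not tried to optimize, and to find classes for which the prices (3) can be computed efficiently.
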